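# Global Bilevel Reinforcement Learning in Continuous Spaces with the Exact Sample Complexity Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel reinforcement learning (RL) chooses a reward so that the policy trained on it performs well under a second objective. Existing gradient methods for continuous spaces reach only a stationary point, and they rely on a Polyak-Łojasiewicz (PL) or curvature condition. We determine how many samples are needed to find a *globally* $\epsilon$-optimal reward in arbitrary state and action spaces. For reward classes of metric entropy $W\ge\log^2(1/\epsilon)$, the minimax sample complexity is $W\epsilon^{-\alpha\pm o(1)}$, where $\alpha$ is an explicit function of the discount factor and of the ratio $\beta$ of the return range to the temperature. The exponent has a phase transition. It equals $2$ whenever $\beta\le\frac32+2\log2$, and beyond this threshold its long-horizon limit solves $\alpha-\alpha^{-1}+2\log\alpha=\beta$.

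With resets to visited states, the upper bound needs no PL condition, policy class or critic, and it has no error floor. From plain episodes, the same exponent is attained with an approximately realizable policy class. The lower bound holds for every adaptive algorithm with a generative model.

## 1 Introduction

Bilevel RL models reward design, incentive design and reinforcement learning from human feedback (RL-HF). The outer level selects a reward, the inner level computes the regularized optimal policy for it, and an outer loss is evaluated on the trajectories of that policy. The resulting objective is non-convex, and its stationary points can be far from optimal.

Sample complexity bounds for stationarity have improved quickly. Yang et al. (2025) obtained $\tilde O(\epsilon^{-3.5})$ in finite spaces, and Gaur et al. (2025) obtained $\tilde O(\epsilon^{-3})$ in continuous spaces. Saxena et al. (2026) used the Boltzmann form of the optimal policy to reach $\tilde O(\epsilon^{-2})$. Their analysis assumes PL at the inner level and leaves three approximation errors that do not vanish with more data. Gaur et al. (2026) showed that PL can fail, and recovered $\tilde O(\epsilon^{-2})$ at sufficiently high temperature with a realizable critic. These results leave open what it costs to solve the bilevel problem itself, with no assumption on the landscape of either level.

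**Definition 1.1 (Informal).** The coverage exponent is the smallest $\alpha\ge2$ with the following property. In every MDP and for every reward, an event with discounted probability $\epsilon$ under the Boltzmann policy has probability $\Omega(\epsilon^{\alpha})$ under the reference policy.

Our approach also starts from the Boltzmann policy, but uses it to bound distribution shift. In a deterministic undiscounted problem, its log-likelihood ratio against the reference policy telescopes and is bounded. Discounting and random transitions break the telescoping, and the ratio becomes heavy-tailed. We compute the exact tail exponent and show that it governs bilevel RL. The contributions are as follows.

1. **Sharp coverage of Boltzmann policies.** We compute $\alpha$ for every discount factor and temperature (Theorem 3.3).
2. **Global optimality without PL or realizability.** With resets, $W\epsilon^{-\alpha-o(1)}$ samples suffice in any MDP (Theorem 4.3).
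3. **Episodes and unrealizable policy classes.** Without resets, $\tilde O(W\epsilon^{-\alpha})$ samples suffice, where $W$ now includes the entropy of a policy class. Only the approximation error of that class remains (Theorem 4.4).
4. **A matching lower bound.** No algorithm has a smaller exponent, even for the Bradley-Terry loss (Theorem 4.5).

These results are statistical. Our algorithms search over the reward class, so unlike the gradient methods in Table 1 they are not computationally efficient in general.

**Table 1: Comparison of sample complexity bounds for regularized bilevel RL.** Stationary means $\|\nabla\Phi\|^2\le\epsilon$. Global means $\Phi-\inf\Phi\le\epsilon$.

| Reference | Guarantee | Continuous space | PL or curvature | Samples |
|---|---|---|---|---|
| Yang et al. (2025) | stationary | no | not needed | $\tilde O(\epsilon^{-3.5})$ |
| Zeng et al. (2026) | stationary | no | used | $\tilde O(\epsilon^{-3})$ |
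| Gaur et al. (2025) | stationary | yes | used | $\tilde O(\epsilon^{-3})$ |
| Saxena et al. (2026) | stationary | yes | used | $\tilde O(\epsilon^{-2})$ |
| Gaur et al. (2026) | stationary | states only | derived for large $\tau$ | $\tilde O(\epsilon^{-2})$ |
| Theorem 4.3 (resets) | global | yes | not needed | $W\epsilon^{-\alpha-o(1)}$ |
| Theorem 4.4 (episodes) | global | yes | not needed | $\tilde O(W\epsilon^{-\alpha})$ |
| Theorem 4.5 (lower bound) | global | yes | not assumed | $\tilde\Omega(W\epsilon^{-\alpha})$ |

## 2 Problem Formulation

**Markov Decision Process (MDP).** The state and action spaces $\mathcal S,\mathcal A$ are standard Borel. The transition kernel $\mathcal P$ and the initial law $\rho$ are unknown, and $\gamma\in(0,1)$. Each $x\in\mathcal X$ specifies a known reward $r_x:\mathcal S\times\mathcal A\to[-R_{\max},R_{\max}]$. Policies are written as densities with respect to a known reference policy $\mu$. For a temperature $\tau>0$, the inner objective is
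$$J(\pi,x)=\mathbb E^{\pi}\sum_{t\ge0}\gamma^t\big(r_x(s_t,a_t)-\tau\log\pi(a_t|s_t)\big).$$
This is KL regularization. For uniform $\mu$ it is entropy regularization, up to a constant. Define
$$\beta=\frac{2R_{\max}}{\tau(1-\gamma)},\qquad \bar r_x=\frac{r_x+R_{\max}}{\tau}\in[0,(1-\gamma)\beta].$$
The soft Bellman equations
$$Q_x=\bar r_x+\gamma\mathcal PV_x,\qquad V_x(s)=\log\mathbb E_{a\sim\mu(\cdot|s)}e^{Q_x(s,a)}\tag{1}$$
define a $\gamma$-contraction, whose fixed point has values in $[0,\beta]$. The Boltzmann policy is $\pi_x=e^{Q_x-V_x}$. Since $\bar r_x-\log\pi_x=V_x-\gamma\mathcal PV_x$, every history-dependent policy $\nu$ satisfies
$$\mathbb E^{\nu}\sum_{t\ge0}\gamma^t(\bar r_x-\log\pi_x)(s_t,a_t)=V_x(\rho):=\mathbb E_{s\sim\rho}V_x(s).\tag{2}$$
This is path consistency (Nachum et al., 2017). It implies that $\pi_x$ maximizes $J(\cdot,x)$.

**Bilevel Reinforcement Learning.** Draw $I$ independent trajectories $d_1,\dots,d_I$ of length $H$ from a policy $\pi$. Draw a label $y$ from an unknown law that depends only on these trajectories. For a known loss $\ell\in[0,C_l]$, put $\phi(x,\pi)=\mathbb E\,\ell(d_1,\dots,d_I,y,x)$. The problem is
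$$\min_{x\in\mathcal X}\ \Phi(x):=\phi(x,\pi_x).\tag{3}$$
In RL-HF, $I=2$ and $\ell$ is the Bradley-Terry negative log-likelihood of $y$, with each trajectory scored by its total reward under $r_x$.

**Sample Access.** A sample is one initial state, transition or label. With *episodes*, the learner can only run policies from $\rho$. With *resets*, it can also draw a transition from any state that it has visited. With a *generative model*, it can do so from any state.

We write $L_t^\pi=\prod_{i\le t}\pi(a_i|s_i)$, with $L_{-1}^\pi=1$. The total variation distance between two policies at state $s$ is $\mathrm{tv}_s(\pi,\pi')$. The distance between the laws of their first $t$ state-action pairs is $\mathrm{TV}_t(\pi,\pi')$. Unless stated otherwise, constants depend only on $\gamma,\tau,R_{\max},H,I,C_l$ and the constant $C_{\log}$ of Assumption 4.2. This dependence may be exponential.

## 3 Proposed Approach

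We first define the exponent, then state the moment theorem behind it, and then describe the algorithm.

### 3.1 The Coverage Exponent

**Definition 3.1.** For $0<u<v<\beta$, let
$$\sigma(u,v)=\min\Big\{1,\frac{\beta-v}{\gamma(\beta-u)}\Big\},\qquad P_{\rm ref}=\sigma\,\frac{e^u-1}{e^v-1},\qquad P_{\rm opt}=\gamma e^{v-u}P_{\rm ref}=\gamma\sigma\,\frac{1-e^{-u}}{1-e^{-v}}.$$
The coverage exponent and its conjugate are
$$\alpha=\max\Big\{2,\ \sup_{0<u<v<\beta}\frac{\log P_{\rm ref}(u,v)}{\log P_{\rm opt}(u,v)}\Big\},\qquad p=\frac{\alpha}{\alpha-1}.\tag{4}$$

These quantities describe a cycle. At a state of value $u$, some actions have value $v$ and the rest have value $0$. After an action of value $v$, the next state has value $u$ with probability $\sigma$, and value $\beta$ otherwise. The reference policy completes the cycle with probability $P_{\rm ref}$. The Boltzmann policy completes it with discounted probability $P_{\rm opt}$.

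**Lemma 3.2.** Let $a(\beta)>1$ solve $a-a^{-1}+2\log a=\beta$.

1. We have $\alpha\le\max\{2,a(\beta)\}$, with equality in the limit $\gamma\to1$ at fixed $\beta$. In particular, $\alpha=2$ whenever $\beta\le\frac32+2\log2\approx2.886$.
2. For fixed $\gamma$ and $R_{\max}$, $\alpha\sim2R_{\max}/(\tau\log(1/\gamma))$ as $\tau\to0$.
3. If $\alpha>2$, the supremum in Eq. (4) is attained.

### 3.2 Sharp Moment Theorem

No MDP has a worse exponent than the best cycle.

**Theorem 3.3.** There is a constant $M=C(p,\beta)/(1-\gamma)$ such that, for every MDP, initial state, reward and $t\ge0$,
$$\mathbb E^{\mu}\big[(\gamma^tL_t^{\pi_x})^p\big]\le M.\tag{5}$$
If $\alpha>2$, no such uniform bound holds for any power larger than $p$.

Lemma 3.2 and Theorem 3.3 are proved in Appendix C.

**Remark 3.4.** A mean with a bounded $p$-th moment can be estimated to accuracy $\epsilon$ from $O(\epsilon^{-\alpha})$ samples. This does not yet solve Eq. (3), because the weights $L_t^{\pi_x}$ depend on the unknown dynamics. They must be learned for all $x$ at once, without increasing the exponent.

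### 3.3 Reward-Oblivious Optimization (ROO) Algorithm

ROO collects one data set that does not depend on $x$, and evaluates every reward on it.

> **Algorithm 1: Reward-Oblivious Optimization**
>
> **Input:** accuracy $\epsilon$, confidence $\delta$, a finite cover $\mathcal X_\epsilon$ of $\mathcal X$.
> 1. Collect data, drawing every action from $\mu$.
> 2. Compute $\hat\Phi(x)$ for each $x\in\mathcal X_\epsilon$, using Algorithm 2 (resets) or Algorithm 3 (episodes).
>
> **Output:** $\hat x\in\arg\min_{x\in\mathcal X_\epsilon}\hat\Phi(x)$.

Appendix B gives the two subroutines. They rest on the following constructions.

**With resets.** Run $\mu$ for $T$ steps from a state $s$. Suppose that rough *pilot* estimates $\hat V_t$ of $V_x(s_t)$ and $\hat Q_t$ of $Q_x(s_t,a_t)$ are available. Linearizing Eq. (1) around them gives
$$Y_T=0,\qquad Y_t=\hat V_t-1+e^{\hat Q_t-\hat V_t}\big(1+\bar r_x(s_t,a_t)+\gamma Y_{t+1}-\hat Q_t\big).\tag{6}$$
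Put $Y^V(s)=Y_0$ and $Y^Q(s,a)=\bar r_x(s,a)+\gamma Y^V(s')$, where $s'\sim\mathcal P(\cdot|s,a)$.

For the outer objective, draw $I$ trajectories from $\mu$ and a label. Let $\hat A$ be the sum of the pilot differences $\hat Q-\hat V$ over their $IH$ state-action pairs. Using a fresh rollout for each term of the following sum over those pairs, put
$$Y^\Phi=\ell\cdot e^{\hat A}\Big(1-\hat A+\sum_{(s,a)}\big[Y^Q(s,a)-Y^V(s)\big]\Big).\tag{7}$$
The bias of each estimator is quadratic in the pilot error. The pilots can therefore be computed recursively at a coarser accuracy.

**With episodes.** Here the response is selected from a policy class $\Pi$. Maximizing an $\epsilon$-accurate estimate of $J$ only guarantees accuracy $\sqrt\epsilon$ for the response, because $J$ is flat at its maximum. We use an objective with a sharp maximum.

For $\pi,\pi'\in\Pi$, let $A_s=\{a:\pi(a|s)>\pi'(a|s)\}$ and
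$$w_t=\prod_{i<t}\min\Big\{1,\frac{\pi'(a_i|s_i)}{\pi(a_i|s_i)}\Big\}.$$
Define a perturbed policy $\nu=\nu(\pi,\pi')$ by $\nu_t=\pi$ for $t\ge H$, and
$$\nu_t(a)=\pi(a|s_t)\Big[1+\frac{w_t}{2H}\big(\mathbf 1\{a\in A_{s_t}\}-\pi(A_{s_t}|s_t)\big)\Big]\quad\text{for }t<H.\tag{8}$$
Here $\pi(A_s|s)$ is the probability of $A_s$ under $\pi$. Let
$$G_x(\pi,\pi')=\mathbb E^{\nu(\pi,\pi')}\sum_{t\ge0}\gamma^t(\bar r_x-\log\pi)(s_t,a_t).\tag{9}$$
By Eq. (2), no perturbation changes the score of $\pi_x$. For other policies, a suitable perturbation lowers the score in proportion to the distance from $\pi_x$. We maximize an estimate of $\min_{\pi'}G_x(\pi,\pi')$.

## 4 Theoretical Analysis

We state the assumptions and the main theorems,and then sketch the proofs.

**Assumption 4.1.** For each $\epsilon>0$ there is a finite $\mathcal X_\epsilon\subseteq\mathcal X$ such that every $x$ has a representative $x'\in\mathcal X_\epsilon$ with $\|r_x-r_{x'}\|_\infty\le\epsilon$ and $\|\ell(\cdot,x)-\ell(\cdot,x')\|_\infty\le\epsilon$.

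For a Lipschitz parameterization on a bounded subset of $\mathbb R^d$, we have $\log|\mathcal X_\epsilon|=O(d\log(1/\epsilon))$. Differentiability is not needed. We extend $\hat\Phi$ to all of $\mathcal X$ through the representatives.

**Assumption 4.2 (episodes only).** The policy class satisfies $|\log\pi|\le C_{\log}$ and has finite $\epsilon$-covers $\Pi_\epsilon\subseteq\Pi$ in the metric $\|\log\pi-\log\pi'\|_\infty$.

We do not assume that $\pi_x\in\Pi$. The approximation error is
$$\epsilon_\Pi=\sup_x\inf_{\pi\in\Pi}D_x(\pi),\qquad D_x(\pi)=\mathbb E^\pi\sum_{t\ge0}\gamma^t\Big|\log\frac{\pi(a_t|s_t)}{\pi_x(a_t|s_t)}\Big|.$$
The algorithm does not need to know $\epsilon_\Pi$. Below, $\epsilon,\delta\in(0,1/10)$.

**Theorem 4.3.** Under Assumption 4.1, Algorithm 1 with resets uses at most
$$\log(|\mathcal X_\epsilon|/\delta)\cdot\epsilon^{-\alpha}\cdot\exp\big(O((\log\log(1/\epsilon))^2)\big)$$
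samples. With probability at least $1-\delta$,
$$\sup_x|\hat\Phi(x)-\Phi(x)|=O(\epsilon),\qquad\text{and hence}\qquad\Phi(\hat x)-\inf_x\Phi(x)=O(\epsilon).$$

**Theorem 4.4.** Under Assumptions 4.1 and 4.2, Algorithm 1 with episodes uses
$$O\big(\log(|\mathcal X_\epsilon||\Pi_\epsilon|/\delta)\cdot\epsilon^{-\alpha}\log^{\alpha+1}(1/\epsilon)\big)$$
samples. With probability at least $1-\delta$, both conclusions of Theorem 4.3 hold with $O(\epsilon+\epsilon_\Pi)$ in place of $O(\epsilon)$. On the same event, the learned responses satisfy $\mathrm{TV}_H(\hat\pi_x,\pi_x)=O(\epsilon+\epsilon_\Pi)$ for all $x\in\mathcal X_\epsilon$.

**Theorem 4.5.** Fix $\gamma,\tau,R_{\max}$. For all sufficiently small $\epsilon$ and all $W\ge\log^2(1/\epsilon)$, there are finite classes with $\log|\mathcal X|+\log|\Pi|\le W$ and $C_{\log}=\beta$, and a family of MDPs with $\epsilon_\Pi=0$, for which the following holds. Any algorithm with a generative model that returns an $\epsilon$-optimal $x$ with probability at least $1/2$ on every member of the family needs
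$$\Omega\big(W\epsilon^{-\alpha}/\log^2(1/\epsilon)\big)$$
samples in the worst case. The outer loss is the Bradley-Terry loss with $I=2$ and $H=1$.

**Remark 4.6.** Saxena et al. (2026) define the outer objective through a best-in-class parameter $\theta^*(x)$. Part 1 of their Assumption 3.1 implies that $\epsilon_\Pi=O(\epsilon_{kl})$ and that their objective is uniformly within $O(\epsilon_{kl})$ of $\Phi$ (Lemma E.3). Theorem 4.4 therefore minimizes their objective globally, up to $O(\epsilon+\epsilon_{kl})$. It uses neither their PL and Hessian conditions nor their error terms $\epsilon_{fd}$ and $\epsilon_{approx}$. The hyperparameters that they report ($\tau=100$, $\gamma=0.99$, $R_{\max}=1$) give $\beta=2$, and so $\alpha=2$.

**Remark 4.7.** For a single reward and finitely many actions, soft values can be estimated with an exponent that does not depend on the temperature (Grill et al., 2019). The exponent for Eq. (3) is unbounded as $\tau\to0$. The additional cost comes from the search over rewards.

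Uniform estimation also improves the stationarity rate when $\alpha$ is small and the objective is smooth.

**Corollary 4.8.** Let $\mathcal X=\mathbb R^d$, and let $r_x$ and $\ell$ be uniformly Lipschitz in $x$. Suppose that $\Phi\in C^k$ has bounded $k$-th derivatives, where $k\ge2$. With resets, a point with $\|\nabla\Phi\|^2\le\epsilon$ can be found with probability at least $0.9$ from $d\,(d/\epsilon)^{\alpha k/(2k-2)+o(1)}$ samples. Here constants also depend on $k$ and the smoothness bounds.

For $\alpha=2$, the exponent of $1/\epsilon$ is $4/3$ at $k=4$, and it tends to $1$ as $k$ grows.

The full proofs are in Appendices C to F. They proceed as follows.

- **Moment bound.** An action step preserves the mean of $e^{V}$, while a transition preserves the mean of $V$. We construct one potential that decreases in expectation under both steps.
- **Resets.** Refining pilots at accuracy $\eta$ changes Eq. (6) by $\tilde O(\eta)$ in $L^p$. Estimating that change takes $\tilde O((\eta/\epsilon)^\alpha)$ rollouts, each costing about $\eta^{-\alpha}$. Every accuracy level therefore costs about $\epsilon^{-\alpha}$.
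- **Episodes.** We use a mean estimator that never overestimates by much. It then needs to be accurate only for the best candidate, which inherits coverage from $\pi_x$.
- **Lower bound.** Each reward leads the policy through $k$ cycles into its own region. One hidden region is more valuable than the others. It has influence $P_{\rm opt}^k\approx\epsilon$, and finding it takes $P_{\rm ref}^{-k}\approx\epsilon^{-\alpha}$ queries.

## 5 Conclusion

We determined the minimax exponent of globally optimal bilevel RL for every discount factor and temperature. At high temperature, the rate is $\epsilon^{-2}$ without any condition on the optimization landscape. At low temperature, the exponent grows in proportion to $1/\tau$, and neither adaptive exploration nor a generative model improves it. Two questions remain open: whether the subpolynomial factor in Theorem 4.3 can be removed, and which reward classes allow the final search to be done efficiently.

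## A Related Work

### A.1 Bilevel RL

Hypergradient methods (Chakraborty et al., 2024; Thoma et al., 2024; Yang et al., 2025; Saxena et al., 2026) and penalty methods (Shen et al., 2025; Gaur et al., 2025, 2026; Zeng et al., 2026) target stationarity. Chen et al. (2023) obtain global guarantees for the related quantal Stackelberg problem, under realizability and structural conditions on their function classes. To our knowledge, the minimax exponent of Eq. (3) over arbitrary dynamics was not known.

### A.2 Coverage and simulation

The closest predecessor of Theorem 3.3 is Liu (2026), who proves a power-type coverage inequality between optimal and reference occupancy measures in offline KL-regularized RL. We need an inequality for whole trajectories, with the exact exponent at every discount factor. Reverse Hölder inequalities for exponential martingales are classical (Kazamaki, 1994), and our proof follows the special-function method of Burkholder (1984).

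Reusing trajectories across a class goes back to Kearns et al. (1999). Open-loop planning has a similar transition between exponent $2$ and a discount-dependent exponent (Bubeck and Munos, 2010).

Algorithm 2 combines the coarse linearization of Grill et al. (2019) with doubly robust corrections (Jiang and Li, 2016) and multilevel Monte Carlo (Giles, 2008). Algorithm 3 uses Scheffé sets (Devroye and Lugosi, 2001) and logarithmic smoothing (Catoni, 2012; Sakhi et al., 2024).

## B Full ROO Algorithm Implementation

At accuracy $\epsilon$, both subroutines use rollouts of length $T=\lceil2\log(1/\epsilon)/(1-\gamma)\rceil$, so that $\gamma^T\le\epsilon^2$. The small constant $\epsilon_0$ is fixed in Appendix D.

> **Algorithm 2: $\mathrm{Estimate}(f,\epsilon)$, where $f$ is $V_x(s)$, $Q_x(s,a)$ or $\Phi(x)$**
> 1. If $\epsilon\ge\epsilon_0$, return the estimator of Lemma D.3 for $V$ or $Q$, or $\mathrm{Estimate}(f,\epsilon_0/2)$ for $\Phi$.
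> 2. Set $\eta_j=2^{-j}/T$. Let $j_*$ be the least index with $\eta_{j_*}\le\epsilon^{2/3}$.
> 3. A level-$j$ pilot is the median of $T^2$ independent recursive calls at accuracy $\eta_j$. Let $Y^{(j)}$ be the estimator $Y^V$, $Y^Q$ or $Y^\Phi$ of $f$, computed with level-$j$ pilots.
> 4. Let $X_0=Y^{(0)}$. For $j\ge1$, let $X_j=Y^{(j)}-Y^{(j-1)}$, where the two terms share their rollouts and label.
> 5. Return the sum over $j\le j_*$ of the mean of $n_j=\lceil(T^4\eta_j/\epsilon)^\alpha\rceil$ independent copies of $X_j$.

No query depends on $x$, so one execution gives estimates for all $x$. We let $\hat\Phi(x)$ be the median of $\lceil8\log(|\mathcal X_\epsilon|/\delta)\rceil$ independent executions.

For nonnegative observations $Z_1,\dots,Z_n$, define $\mathrm{LS}(Z)=\frac\lambda n\sum_i\log(1+Z_i/\lambda)$.

> **Algorithm 3: Estimation from episodes**
> 1. Set $\iota=\log(4|\mathcal X_\epsilon||\Pi_\epsilon|^2/\delta)$, $n=\lceil\iota(T/\epsilon)^\alpha\rceil$ and $\lambda=T(T/\epsilon)^{\alpha-1}$.
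> 2. Using $\mu$, collect $n$ episodes of length $T$ and $n$ labeled $I$-tuples of length-$H$ trajectories.
> 3. For $x\in\mathcal X_\epsilon$ and $\pi,\pi'\in\Pi_\epsilon$, set $\hat G_x(\pi,\pi')=\mathrm{LS}(Z)$, where
> $$Z=\sum_{t<T}\gamma^tL_t^{\nu(\pi,\pi')}\,(\bar r_x-\log\pi+C_{\log})(s_t,a_t).$$
> 4. Choose $\hat\pi_x\in\arg\max_{\pi\in\Pi_\epsilon}\min_{\pi'\in\Pi_\epsilon}\hat G_x(\pi,\pi')$.
> 5. Return $\hat\Phi(x)=\mathrm{LS}\big(\ell(d_1,\dots,d_I,y,x)\prod_iL_{H-1}^{\hat\pi_x}(d_i)\big)$.

## C Proof of Theorem 3.3

### C.1 Lemmas for the Proof of Theorem 3.3

**Proof of Lemma 3.2.** The ratio in Eq. (4) equals
$$R(u,v)=1+\frac{v-u-\log(1/\gamma)}{\log(1/P_{\rm opt})}.$$
Put $\theta=(\beta-v)/(\beta-u)$, so that $\gamma\sigma=\min\{\gamma,\theta\}$.

*Part 1.* Let $h(z)=\frac1{e^z-1}+\frac1{\beta-z}$ on $(0,\beta)$. Then $\log(1/P_{\rm opt})\ge\int_u^vh$, with equality when $\gamma\ge\theta$. Hence $R\le1+1/\min h$. This bound is approached by letting $\gamma\to1$ and then letting $u,v$ tend to the minimizer of $h$.

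The function $h$ is convex, and its minimizer satisfies $\beta-z=2\sinh(z/2)$. With $a=e^{z/2}$, this reads $\beta=a-a^{-1}+2\log a$. At that point $h(z)=1/(a-1)$, so $1+1/\min h=a(\beta)$.

*Part 2.* We have $v-u\le(1-\theta)\beta$ and $P_{\rm opt}\le\min\{\gamma,\theta\}$. Since $(1-\theta)/\log(1/\theta)$ is increasing,
$$R\le1+\frac{(1-\gamma)\beta}{\log(1/\gamma)}.$$
The choice $u=\sqrt\beta$, $v=\gamma u+(1-\gamma)\beta$ has $\sigma=1$, and $P_{\rm opt}\to\gamma$ as $\beta\to\infty$. It matches this bound to first order.

*Part 3.* If $R\ge2$, then $v-u\ge\log(1/\gamma)$ and $P_{\rm opt}\ge e^{-\beta}$. It follows that $1-e^{-u}\ge e^{-\beta}(1-\gamma)$ and $\beta-v\ge e^{-\beta}\log(1/\gamma)$. So $\{R\ge2\}$ is a compact subset of the open triangle, on which $R$ is continuous. ∎

**Lemma C.1.** There are a function $F:[0,\beta]\to[0,1]$ and a constant $c>0$, both depending only on $p$ and $\beta$, with the following properties.

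1. The map $y\mapsto y^pF(\log y)$ is concave on $[1,e^\beta]$.
2. For every $z\in[0,\beta]$ and every random variable $V'\in[0,\beta]$, we have $\gamma^p\,\mathbb EF(V')\le F((1-\gamma)z+\gamma\mathbb EV')$.
3. $F(v)\ge c\min\{v,\beta-v\}$.

**Proof.** Let $q=p-1$ and $g(v)=e^{-pv}(e^v-1)$. Eq. (4) gives $P_{\rm opt}^\alpha\le P_{\rm ref}$, or equivalently $P_{\rm opt}^pP_{\rm ref}^{-q}\le1$. Written out, this is
$$\gamma^p\sigma(u,v)\,g(u)\le g(v)\qquad(0\le u<v\le\beta).\tag{10}$$
The left side is zero in the boundary cases $u=0$ and $v=\beta$.

We have $g''(v)=q^2e^{-qv}-p^2e^{-pv}$. Thus $g$ is concave up to $v_0=2\log(p/q)$ and convex afterwards. Also $g'(v_0)<0$, because $g'$ increases to $0$ on $[v_0,\infty)$. Let $\mathsf T_u$ be the tangent line of $g$ at $u$. Choose $u_*$ as follows.

- (a) If $v_0\ge\beta$, take $u_*=\beta$.
- (b) If $v_0<\beta$ and $\mathsf T_{v_0}(\beta)\ge0$, take $u_*=v_0$.
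- (c) Otherwise, take $u_*\in(0,v_0)$ with $\mathsf T_{u_*}(\beta)=0$. Such a point exists because $\mathsf T_0(\beta)=\beta>0$.

Let $B=g$ on $[0,u_*]$ and $B=\mathsf T_{u_*}$ on $[u_*,\beta]$. Then $B$ is concave and nonnegative. In cases (a) and (b), $B\le g$. Define $F=\min\{g,B\}$.

*Property 1.* Since $y^pg(\log y)=y-1$, case (a) is immediate. In the other cases, the line $\mathsf T=\mathsf T_{u_*}$ has negative slope. For $y\ge y_*=e^{u_*}$, put $\psi(y)=y^p\mathsf T(\log y)-(y-1)$. Then $\psi(y_*)=\psi'(y_*)=0$, and
$$\psi''(y)=y^{p-2}\big[pq\,\mathsf T(\log y)+(p+q)\mathsf T'\big].$$
The bracket is decreasing. So for some $y_1\in[y_*,e^\beta]$, the function $\psi$ is convex and nonnegative on $[y_*,y_1]$, and concave afterwards.

Therefore $y^pF(\log y)-(y-1)$ is zero on $[1,y_1]$. After $y_1$ it equals $\min\{0,\psi\}$, which is concave, nonpositive and zero at $y_1$, and hence nonincreasing. The two pieces join to a concave function.

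*Property 2.* Put $\bar V=\mathbb EV'$ and $Q=(1-\gamma)z+\gamma\bar V$. Concavity and nonnegativity of $B$ give
$$\gamma^p\mathbb EF(V')\le\gamma^pB(\bar V)\le\gamma B(\bar V)\le B(Q).$$
This proves the claim if $B(Q)\le g(Q)$.

Otherwise we are in case (c), and $Q>u_*$. Let $u=\min\{\bar V,u_*\}$, so $u<Q$. Since $\bar V\ge u$ and $\beta-Q\ge\gamma(\beta-\bar V)$,
$$B(\bar V)=\frac{\beta-\bar V}{\beta-u}\,g(u)\le\sigma(u,Q)\,g(u).$$
Eq. (10) now gives $\gamma^pB(\bar V)\le g(Q)=F(Q)$.

*Property 3.* We have $g(v)\ge e^{-p\beta}v$. By concavity, $B(v)\ge\frac2\beta B(\beta/2)\min\{v,\beta-v\}$, and $B(\beta/2)>0$. ∎

### C.2 Proof of Theorem 3.3

Drop the index $x$, and write $L_t=L_t^{\pi_x}$. At any state, $\mathbb E_\mu e^Q=e^V$. Apply Property 2, followed by Jensen's inequality with Property 1:
$$\mathbb E^\mu\big[e^{p(Q(s,a)-V(s))}\gamma^pF(V(s'))\,\big|\,s\big]\le\mathbb E_{a\sim\mu}\big[e^{p(Q(s,a)-V(s))}F(Q(s,a))\big]\le F(V(s)).$$
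So $\gamma^{pt}L_{t-1}^pF(V(s_t))$ is a supermartingale under $\mu$, and its mean is at most $1$.

Bounding $y^p$ by its chord on $[1,e^\beta]$ gives
$$\mathbb E_\mu e^{p(Q-V)}\le\chi(V):=e^{-pV}\Big[1+\frac{e^{p\beta}-1}{e^\beta-1}(e^V-1)\Big].$$
The function $\chi$ is smooth, and $\chi(0)=\chi(\beta)=1$. By Property 3, $\chi\le1+C_1F$ for some $C_1=C_1(p,\beta)$.

Hence $m_t=\mathbb E^\mu(\gamma^tL_t)^p$ satisfies $m_0\le1+C_1$ and $m_t\le\gamma^pm_{t-1}+C_1$. This proves Eq. (5) with $M=(1+C_1)/(1-\gamma)$.

For sharpness, let $\alpha>2$ and $p'>p$. Use the instance of Lemma F.1 with zero bias, at a maximizing pair $(u,v)$. There $L_{k-1}=e^{k(v-u)}$ on an event of $\mu$-probability $P_{\rm ref}^k$. Therefore
$$\mathbb E^\mu(\gamma^{k-1}L_{k-1})^{p'}\ge\big(P_{\rm opt}^{p'}P_{\rm ref}^{1-p'}\big)^k=P_{\rm opt}^{\,k(p'-\alpha(p'-1))}.$$
The exponent is negative, so the right side diverges as $k\to\infty$. ∎

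## D Proof of Theorem 4.3

### D.1 Lemmas for the Proof of Theorem 4.3

**Lemma D.1.** For positive policies $\pi,\pi'$, with $w_t$ as in Section 3.3,
$$\mathrm{TV}_t(\pi,\pi')\le\mathbb E^\pi\sum_{i<t}w_i\,\mathrm{tv}_{s_i}(\pi,\pi'),\qquad \mathrm{tv}_s(\pi,\pi')\le\mathbb E_{a\sim\pi}\Big|\log\frac{\pi}{\pi'}\Big|.$$
Moreover, $\mathbb E^\pi[w_tf(s_t)]\le\mathbb E^{\pi'}f(s_t)$ for every $f\ge0$.

**Proof.** Under $\pi$, given the history through $s_i$, the mean of $w_{i+1}$ is $w_i(1-\mathrm{tv}_{s_i}(\pi,\pi'))$. The expected sum therefore equals $1-\mathbb E^\pi w_t$. Also $L_{t-1}^\pi w_t\le\min\{L_{t-1}^\pi,L_{t-1}^{\pi'}\}$. This gives the first and last claims. The second follows from $\mathrm{tv}_s=\mathbb E_\pi(1-\pi'/\pi)_+$ and $1-1/z\le\log z$. ∎

**Lemma D.2.** If $x'$ represents $x$, then $|\Phi(x)-\Phi(x')|=O(\epsilon)$. Under Assumption 4.2, $\min_{\pi\in\Pi_\epsilon}D_x(\pi)\le\epsilon_\Pi+O(\epsilon)$.

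**Proof.** The contraction in Eq. (1) gives $\|\log\pi_x-\log\pi_{x'}\|_\infty\le2\epsilon/(\tau(1-\gamma))$. The first claim follows from Lemma D.1.

For the second, replace $\pi$ by a cover element. This changes the integrand of $D_x$ by at most $\epsilon$. It changes the law of $(s_t,a_t)$ by at most $(t+1)\epsilon$ in total variation. The integrand is at most $\beta+C_{\log}$, so summing against $\gamma^t$ gives $O(\epsilon)$. ∎

**Lemma D.3.** For fixed $\epsilon_0>0$, the values $V_x(s)$ and $Q_x(s,a)$ can be estimated to accuracy $\epsilon_0$ with probability at least $3/4$. The number of queries depends only on $\epsilon_0,\gamma,\beta$, and the queries do not depend on $x$.

**Proof.** We use sparse sampling (Kearns et al., 2002). Starting from $\tilde V_0=0$, define recursively, with independent $s'_l\sim\mathcal P(\cdot|s,a)$ and $a_l\sim\mu(\cdot|s)$,
$$\tilde Q_i(s,a)=\bar r_x(s,a)+\frac\gamma K\sum_{l=1}^K\tilde V_{i-1}(s'_l),\qquad\tilde V_i(s)=\log\frac1K\sum_{l=1}^Ke^{\tilde Q_i(s,a_l)}.$$
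All these values lie in $[0,\beta]$. Let $e_i^Q,e_i^V$ be their worst mean absolute errors relative to exact value iteration. Then
$$e_i^Q\le e_{i-1}^V+\beta K^{-1/2},\qquad e_i^V\le e^\beta\big(e_i^Q+K^{-1/2}\big).$$
The exact iterates are within $\beta\gamma^i$ of the fixed point. Choose $i$ large, then $K$ large, and apply Markov's inequality. ∎

**Lemma D.4.** Fix $x$. Suppose that, given the rollouts, the pilots are independent and the law of each depends only on its own argument. Suppose also that each pilot has error at most $\eta\le1/T$. Let $Y$ be $Y^V$, $Y^Q$ or $Y^\Phi$, with target $f$. Let $Y^*$ be the same estimator, on the same rollouts, with exact pilots. Then
$$|\mathbb EY-f|=O(T\eta^2+\gamma^T),\qquad\|Y-Y^*\|_p=O(T^2\eta),\qquad\|Y^*\|_p=O(T).$$

**Proof.** Consider $Y^V$ first. Put $b_t(s)=\mathbb E[Y_t|s_t=s]-V_x(s)$, and let $e_V,e_Q$ be the pilot errors at time $t$. By Eq. (6),
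$$b_t(s)=\mathbb E\big[e_V-1+\pi_x(a|s)e^{e_Q-e_V}(1-e_Q)\big]+\gamma\,\mathbb E\big[\pi_x(a|s)e^{e_Q-e_V}\,\mathcal Pb_{t+1}(s,a)\big].$$
Here $e^{e_Q}(1-e_Q)=1+O(\eta^2)$, the error $e_V$ is independent of $a$, and $\mathbb E_\mu\pi_x=1$. So the first expectation is $\mathbb E[e_V-1+e^{-e_V}]+O(\eta^2)=O(\eta^2)$. Therefore
$$\|b_t\|_\infty\le O(\eta^2)+\gamma e^{2\eta}\|b_{t+1}\|_\infty.$$
The bias bound follows from $\|b_T\|_\infty\le\beta$ and $e^{2\eta T}\le e^2$.

Unrolling Eq. (6) gives $Y^V=\sum_{t<T}\gamma^t\hat L_t\hat c_t$, where
$$\hat L_t=\prod_{i\le t}e^{\hat Q_i-\hat V_i},\qquad\hat c_t=(\hat V_t-1)e^{\hat V_t-\hat Q_t}+1+\bar r_x(s_t,a_t)-\hat Q_t.$$
The factor $\hat c_t$ is bounded and Lipschitz in the pilots, and $\hat L_t=L_t^{\pi_x}(1+O(T\eta))$. Put $S=\sum_{t<T}\gamma^tL_t^{\pi_x}$. Then $|Y^*|=O(S)$ and $|Y-Y^*|=O(T\eta S)$. Theorem 3.3 gives
$$\|S\|_p\le TM^{1/p},\tag{11}$$
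which proves both norm bounds. All three claims for $Y^Q$ follow by conditioning on $s'$.

For $Y^\Phi$, let $A$ be the exact version of $\hat A$. Then $\Phi(x)=\mathbb E^\mu[\ell e^A]$, the variable $A$ is bounded, and $|\hat A-A|=O(\eta)$. Given the outer trajectories, the label and $\hat A$, the mean of Eq. (7) is
$$\ell e^{\hat A}\big(1+A-\hat A+O(T\eta^2+\gamma^T)\big)=\ell e^A+O(T\eta^2+\gamma^T).$$
The norm bounds follow from those for $Y^V$ and $Y^Q$ by the triangle inequality. ∎

### D.2 Proof of Theorem 4.3

**Accuracy.** Fix $x$. We show by induction on the recursion depth that Algorithm 2 has error at most $\epsilon$ with probability at least $3/4$. Lemma D.3 is the base case. None of the constants in the accuracy argument depends on $\epsilon_0$, so we may take $\epsilon_0$ as small as needed. For $\epsilon<\epsilon_0$, we then have $j_*\le T$ and $\eta_{j_*}\ge\epsilon^{3/4}$.

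By the induction hypothesis and Hoeffding's inequality, a level-$j$ pilot has error above $\eta_j$ with probability at most $e^{-T^2/8}$. The call uses $O(T\sum_jn_j)=e^{O(T)}$ pilots. So all of them are accurate with probability at least $7/8$.

For the analysis, project each level-$j$ pilot onto the interval of radius $\eta_j$ around its target. This leaves the output unchanged on the event above, and the projected pilots satisfy the hypotheses of Lemma D.4. The means of the $X_j$ telescope to $\mathbb EY^{(j_*)}$. The bias is therefore $O(T\epsilon^{4/3}+\epsilon^2)\le\epsilon/2$. Also $\|X_j\|_p=O(T^2\eta_j)$ for every $j\ge0$.

For independent centered variables and $1\le p\le2$, von Bahr and Esseen (1965) proved that $\mathbb E|\sum_i\xi_i|^p\le2\sum_i\mathbb E|\xi_i|^p$. So the level-$j$ sample mean deviates from its expectation, in $L^p$, by at most
$$4n_j^{-1/\alpha}\|X_j\|_p=O(\epsilon/T^2).$$
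Summing over the levels gives $O(\epsilon/T)$. By Markov's inequality, the total deviation exceeds $\epsilon/2$ with probability at most $1/8$. This completes the induction.

**Cost.** Write the cost at accuracy $\epsilon$ as $\epsilon^{-\alpha}\bar c(\epsilon)$. Each copy of $X_j$ uses $O(T)$ direct samples and $O(T^3)$ recursive calls at accuracy $\eta_j$ or $\eta_{j-1}$. Substituting $n_j$ gives
$$\bar c(\epsilon)\le O(T^{4+4\alpha})\sup_{\epsilon^{3/4}\le\eta\le1}\bar c(\eta).$$
The recursion reaches $\epsilon_0$ after $O(\log\log(1/\epsilon))$ steps. Hence $\bar c(\epsilon)\le\exp(O((\log\log(1/\epsilon))^2))$.

**Uniformity.** For each $x\in\mathcal X_\epsilon$, the final median fails with probability at most $\delta/|\mathcal X_\epsilon|$. A union bound and Lemma D.2 finish the proof. ∎

### D.3 Proof of Corollary 4.8

A minimizer of $\Phi(x)+\epsilon\|x\|^2/(16C_l)$ has norm at most $R_0=4C_l/\sqrt\epsilon$. At this point $\|\nabla\Phi\|\le\sqrt\epsilon/2$.

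Apply Theorem 4.3 with accuracy $\zeta$ on the ball of radius $R_0+k$. Along each coordinate, differentiate the polynomial that interpolates $\hat\Phi$ at $k$ points with spacing $h=\zeta^{1/k}$. By Taylor's theorem, this estimates the partial derivative with error $O(h^{k-1}+\zeta/h)=O(\zeta^{1-1/k})$.

Take $\zeta=c(\epsilon/d)^{k/(2k-2)}$ for a small constant $c$. The gradient error is then at most $\sqrt\epsilon/4$ throughout the ball of radius $R_0$. A point of that ball with the smallest estimated gradient has $\|\nabla\Phi\|\le\sqrt\epsilon$. Finally, $\log|\mathcal X_\zeta|=O(d\log(d/\epsilon))$, which gives the stated cost. ∎

## E Proof of Theorem 4.4

### E.1 Lemmas for the Proof of Theorem 4.4

**Lemma E.1.** For all $x,\pi,\pi'$,
$$V_x(\rho)-2D_x(\pi)\ \le\ G_x(\pi,\pi')\ \le\ V_x(\rho)-\frac{\gamma^H}{4H}\mathrm{TV}_H(\pi,\pi')+D_x(\pi').$$

**Proof.** Let $\Delta=\log(\pi/\pi_x)$. By Eq. (2),
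$$G_x(\pi,\pi')=V_x(\rho)-\mathbb E^\nu\sum_t\gamma^t\Delta(s_t,a_t).$$
By Eq. (8), $\frac12\le L_t^\nu/L_t^\pi\le2$. This gives the lower bound.

For the upper bound, condition on the history through $s_t$. At times $t\ge H$, the mean of $\Delta$ is $\mathrm{KL}(\pi\|\pi_x)\ge0$. At times $t<H$, put $\kappa=w_t/(2H)$ and $A=A_{s_t}$. Using $\log z\ge1-1/z$,
$$\begin{aligned}\mathbb E_{\nu_t}\Delta&=(1-\kappa\,\pi(A))\,\mathrm{KL}(\pi\|\pi_x)+\kappa\,\mathbb E_\pi[\Delta\mathbf 1_A]\\&\ge\kappa\big(\pi(A)-\pi_x(A)\big)\\&\ge\kappa\big(\mathrm{tv}_{s_t}(\pi,\pi')-\mathrm{tv}_{s_t}(\pi',\pi_x)\big).\end{aligned}$$
Change measure from $\nu$ to $\pi$ in the two terms separately:
$$\mathbb E^\nu\sum_t\gamma^t\Delta\ \ge\ \frac{\gamma^H}{4H}\,\mathbb E^\pi\sum_{t<H}w_t\,\mathrm{tv}_{s_t}(\pi,\pi')-\frac1H\,\mathbb E^\pi\sum_{t<H}\gamma^tw_t\,\mathrm{tv}_{s_t}(\pi',\pi_x).$$
By Lemma D.1, the first expectation on the right is at least $\mathrm{TV}_H(\pi,\pi')$, and the second is at most $D_x(\pi')$. ∎

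**Lemma E.2.** Let $b(z)=z^2/(\lambda+z)$. For i.i.d. nonnegative integrable observations, with probability at least $1-2e^{-\iota}$,
$$\mathbb EZ-\mathbb Eb(Z)-\frac{\lambda\iota}n\ \le\ \mathrm{LS}(Z)\ \le\ \mathbb EZ+\frac{\lambda\iota}n.$$
On $[0,\infty)$, the function $b$ is increasing and $1$-Lipschitz, and $b(z)\le z^p\lambda^{1-p}$.

**Proof.** We have
$$\mathbb Ee^{n\mathrm{LS}/\lambda}=\Big(1+\frac{\mathbb EZ}\lambda\Big)^n,\qquad\mathbb Ee^{-n\mathrm{LS}/\lambda}=\Big(1-\frac{\mathbb E[Z-b(Z)]}\lambda\Big)^n.$$
Apply $1+z\le e^z$ and Markov's inequality to each. For the last claims, $b'(z)=1-\lambda^2/(\lambda+z)^2$, and $z/(\lambda+z)\le(z/\lambda)^{p-1}$ because $1<p\le2$. ∎

The next lemma is used only for Remark 4.6.

**Lemma E.3.** Let $Q^\pi$ be the soft action value of $\pi$ for the reward $\bar r_x$ at temperature $1$, and let $\pi^B\propto e^{Q^\pi}$. Suppose that $\mathbb E_{a\sim\pi}|\log(\pi^B/\pi)|\le\epsilon_{kl}$ at every state. Then $D_x(\pi)\le2\epsilon_{kl}/(1-\gamma)^2$ and $|\phi(x,\pi)-\Phi(x)|=O(\epsilon_{kl})$.

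**Proof.** The soft Bellman residual of $V^\pi$ is $\log\mathbb E_\mu e^{Q^\pi}-V^\pi=\mathrm{KL}(\pi\|\pi^B)\le\epsilon_{kl}$. By contraction, $\|Q_x-Q^\pi\|_\infty\le\gamma\epsilon_{kl}/(1-\gamma)$. Hence $\|\log(\pi_x/\pi^B)\|_\infty\le2\gamma\epsilon_{kl}/(1-\gamma)$, and the triangle inequality bounds $D_x(\pi)$. The second claim follows because Lemma D.1 gives $\mathrm{TV}_H(\pi,\pi_x)\le\gamma^{-H}D_x(\pi)$. ∎

### E.2 Proof of Theorem 4.4

The parameters of Algorithm 3 satisfy $\lambda\iota/n\le\epsilon$ and $T^p\lambda^{1-p}=\epsilon$. Apply Lemma E.2 to step 3 for every $(x,\pi,\pi')$, and to step 5 for every $x$ and every possible value of $\hat\pi_x$. With probability at least $1-\delta$, all these bounds hold. We work on this event.

Put $\xi=\epsilon+\epsilon_\Pi$ and fix $x\in\mathcal X_\epsilon$. By Lemma D.2, there is $\bar\pi\in\Pi_\epsilon$ with $D_x(\bar\pi)=O(\xi)$. Let $V^\circ=V_x(\rho)+C_{\log}/(1-\gamma)$. In step 3,
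$$\mathbb EZ=G_x(\pi,\pi')+\frac{C_{\log}}{1-\gamma}+O(\gamma^T).$$

**The candidate $\bar\pi$ has a high score.** For $\pi=\bar\pi$ and any $\pi'$, we have $Z\le c_1\sum_{t<T}\gamma^tL_t^{\bar\pi}$, where $c_1=2(\beta+2C_{\log})$. Lemma D.1 gives
$$\sum_t\gamma^t\,\mathbb E^\mu\big|L_t^{\bar\pi}-L_t^{\pi_x}\big|\le\frac{2D_x(\bar\pi)}{1-\gamma}.$$
By the properties of $b$ and Eq. (11),
$$\mathbb Eb(Z)\le(c_1T)^pM\lambda^{1-p}+\frac{2c_1D_x(\bar\pi)}{1-\gamma}=O(\xi).$$
The lower bounds in Lemmas E.1 and E.2 give $\min_{\pi'}\hat G_x(\bar\pi,\pi')\ge V^\circ-O(\xi)$.

**A high score forces an accurate response.** By the choice of $\hat\pi_x$ and the upper bounds in the same lemmas,
$$V^\circ-O(\xi)\le\hat G_x(\hat\pi_x,\bar\pi)\le V^\circ-\frac{\gamma^H}{4H}\mathrm{TV}_H(\hat\pi_x,\bar\pi)+O(\xi).$$
Together with $\mathrm{TV}_H(\bar\pi,\pi_x)\le\gamma^{-H}D_x(\bar\pi)$, this yields $\mathrm{TV}_H(\hat\pi_x,\pi_x)=O(\xi)$.

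**The outer estimate is accurate.** For a fixed $\pi$, the variable $Z=\ell\prod_iL_{H-1}^\pi(d_i)$ has mean $\phi(x,\pi)$. This mean is within $IC_l\mathrm{TV}_H(\pi,\pi_x)$ of $\Phi(x)$. By independence of the trajectories and Theorem 3.3,
$$\mathbb Eb(Z)\le C_l^p(M\gamma^{-pH})^I\lambda^{1-p}+2IC_l\mathrm{TV}_H(\pi,\pi_x).$$
Taking $\pi=\hat\pi_x$ gives $|\hat\Phi(x)-\Phi(x)|=O(\xi)$. Lemma D.2 extends this to all of $\mathcal X$. The algorithm uses $O(nT)$ samples, which is the stated bound. ∎

## F Proof of Theorem 4.5

### F.1 Lemmas for the Proof of Theorem 4.5

The construction has parameters $0<u<v<\beta$, integers $k,N\ge1$ and a bias $\varsigma\in[0,1/2]$. Put
$$m=\frac{e^u-1}{e^v-1},\qquad\sigma=\sigma(u,v),\qquad\Delta=\min\{u,\beta-u\},\qquad\Gamma=\Big\lceil\frac{2k}{m\sigma}\Big\rceil.$$
The action space is $[0,1)$, and $\mu$ is uniform.

**States.** There are $N$ blocks. A state in a block records the block index and a history $h=(a_1,z_1,\dots,a_i,z_i)$ with $0\le i\le k$. If $i<k$, action $a$ appends $(a,z)$, where $z$ is uniform on $[0,1)$. If $i=k$, the next state appends a sign $b\in\{-1,1\}$ and is absorbing.

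**Keys.** A key is a vector $(c_1,c_1',\dots,c_k,c_k')$ with entries in $\{0,1/\Gamma,\dots,1-1/\Gamma\}$. Action $a_i$ *passes* if $(a_i-c_i)\bmod1<m$. Noise $z_i$ passes if $(z_i-c_i')\bmod1<\sigma$.

A history is *alive* if all its entries pass. It is *lost* if its first failure is an action, and *won* if its first failure is a noise entry. Let $U(c)$ be the set of alive histories of depth $k$ for the key $c$. Its Lebesgue measure is $\mu_0=P_{\rm ref}^k$.

Any fixed history belongs to $U(c)$ for at most a fraction
$$(m+1/\Gamma)^k(\sigma+1/\Gamma)^k\le e\mu_0\tag{12}$$
of the keys.

**Rewards.** The outer parameter $x=(x_1,\dots,x_N)$ consists of one key for each block. In block $j$, classify histories using $x_j$ and define $\bar r_x$ as follows.

| State and action | Reward $\bar r_x$ |
|---|---|
| lost | $0$ |
| won | $(1-\gamma)\beta$ |
| alive, depth below $k$, failing action | $0$ |
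| alive, depth below $k$, passing action | $v-\gamma(\sigma u+(1-\sigma)\beta)$ |
| alive, depth $k$ | $(1-\gamma)u$ |
| alive, absorbing, sign $b$ | $(1-\gamma)(u+b\Delta)$ |

The passing reward equals $\min\{v-\gamma u,(1-\gamma)\beta\}$. So all rewards lie in $[0,(1-\gamma)\beta]$.

**Hidden dynamics.** The MDP is indexed by a second vector of keys $\omega=(\omega_1,\dots,\omega_N)$. At depth $k$ in block $j$, the sign has mean $\varsigma\mathbf 1\{h\in U(\omega_j)\}$. Nothing else depends on $\omega$.

**Initial state and outer loss.** At the initial state, an action $a<1/2$ has $r_x=R_{\max}$ and leads to the root of a uniformly random block. Any other action has $r_x=-R_{\max}$ and leads to an absorbing state with $\bar r_x=0$. The outer loss is the Bradley-Terry loss with $I=2$, $H=1$ and fair-coin labels.

**Policy class.** Let $\Pi$ consist of the Boltzmann policies of all pairs $(x,\omega)$. Then $\epsilon_\Pi=0$ in every MDP, we may take $C_{\log}=\beta$, and $\log|\mathcal X|+\log|\Pi|\le6kN\log\Gamma$.

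Write the value $V_x$ at the root of block $j$ as $u+g_j(x)$. Define the overlap and the signal size by
$$o_j(x)=\frac{|U(x_j)\cap U(\omega_j)|}{\mu_0},\qquad\Lambda=\gamma\varsigma\Delta P_{\rm opt}^k.$$

**Lemma F.1.**

1. If $\varsigma=0$, every alive nonabsorbing state has value $u$. At alive states of depth below $k$, the Boltzmann density of a passing action is $e^{v-u}$.
2. For every $\varsigma$, we have $g_j(\omega)\ge\Lambda$.
3. Let $K=\max\{M^{1/p},e^\beta\}$. If $k=1$ or $P_{\rm ref}=P_{\rm opt}^\alpha$, then $g_j(x)\le K\Lambda\,o_j(x)^{1/\alpha}$.

**Proof.** Lost states have value $0$ and won states have value $\beta$. When $\varsigma=0$, alive states of depth $k$ have value $u$. By backward induction, a passing action has value $v$ and a failing action has value $0$. The state value is then $\log(me^v+1-m)=u$. This proves Part 1. It also shows that the optimal policy for $\varsigma=0$ reaches $U(x_j)$ from the block root with discounted probability $P_{\rm opt}^k$.

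A bias $\varsigma$ raises the depth-$k$ value by $\gamma\varsigma\Delta$ on $E=U(x_j)\cap U(\omega_j)$, and changes no other depth-$k$ value. So it raises the regularized return of a policy $\pi$ from the block root by $\gamma\varsigma\Delta\,\gamma^k\Pr^\pi(E)$. Using the policy from Part 1 with $x=\omega$ proves Part 2.

Without the bias, every policy has return at most $u$. Applying this to the optimal policy $\pi_x$ of the biased MDP gives
$$g_j(x)\le\gamma\varsigma\Delta\,\mathbb E^\mu\big[\gamma^kL_{k-1}^{\pi_x}\mathbf 1_E\big].$$
If $P_{\rm ref}=P_{\rm opt}^\alpha$, Hölder's inequality and Eq. (5) bound the expectation by $M^{1/p}|E|^{1/\alpha}=M^{1/p}P_{\rm opt}^k\,o_j^{1/\alpha}$. If $k=1$, the expectation is at most $\gamma e^\beta|E|\le e^\beta P_{\rm opt}\,o_j$, and $o_j\le o_j^{1/\alpha}$. ∎

**Lemma F.2.** Let $\omega$ be uniformly random, and let an algorithm output $\hat x$ after at most $n$ queries. For every $n_0>0$,
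$$\mathbb E\,\frac1N\sum_jo_j(\hat x)\le\frac{n}{Nn_0}+e\mu_0+\sqrt{e\varsigma^2\mu_0n_0/2}.$$

**Proof.** At most $n/n_0$ blocks receive more than $n_0$ queries. Since $o_j\le1$, these blocks account for the first term.

Fix $j$ and the keys of all other blocks. Stop the algorithm just before it exceeds $n_0$ queries in block $j$. Let $o_j'$ be zero if it is stopped, and $o_j(\hat x)$ otherwise. Let $\mathbb P_c$ be the law of the stopped transcript, including internal randomness, when $\omega_j=c$. Let $\mathbb P_0$ be its law when all signs in block $j$ are fair.

The law $\mathbb P_0$ does not depend on $c$. By Eq. (12), the mean of $o_j'$ under $\mathbb P_0$, averaged over $c$, is at most $e\mu_0$.

A query at a history in $U(c)$ contributes $-\frac12\log(1-\varsigma^2)\le\varsigma^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_c)$. Other queries contribute zero. By the chain rule and Eq. (12), the average of this divergence over $c$ is at most $e\varsigma^2\mu_0n_0$. Since $o_j'\in[0,1]$, the inequalities of Pinsker and Jensen give the last term. ∎

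### F.2 Proof of Theorem 4.5

Let $\bar g(x)=\frac1N\sum_jg_j(x)$. The Boltzmann policy enters a block with probability $\varpi=1/(1+e^{-Q})$, where
$$Q=(1-\gamma)\beta+\gamma(u+\bar g(x))\in[(1-\gamma)\beta,\beta].$$
Two trajectories with equal rewards incur loss $\log2$. Two with different rewards incur expected loss $\log(2\cosh R_{\max})$. Hence
$$\Phi(x)=\log2+2\varpi(1-\varpi)\log\cosh R_{\max}.$$
On the stated range of $Q$, this decreases in $\bar g$ at rate at least some $c_0>0$ that depends only on $\gamma,\tau,R_{\max}$.

Let $\kappa=(2K)^{-\alpha}$. We choose the parameters so that Part 3 of Lemma F.1 applies and
$$\Lambda\ge2\epsilon/c_0,\qquad e\mu_0\le\kappa/8,\qquad\varsigma^2\mu_0=O(\epsilon^\alpha).\tag{13}$$

- If $\alpha>2$, take a maximizing pair $(u,v)$ from Lemma 3.2 and set $\varsigma=1/2$. Take the largest $k$ with $\Lambda\ge2\epsilon/c_0$. Then $P_{\rm opt}^k=\Theta(\epsilon)$ and $\mu_0=\Theta(\epsilon^\alpha)$.
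- If $\alpha=2$, take $k=1$, $v=\beta/2$, and a constant $u$ small enough that $eP_{\rm ref}\le\kappa/8$. Choose $\varsigma=\Theta(\epsilon)$ so that $\Lambda=2\epsilon/c_0$.

In both cases Eq. (13) holds for small $\epsilon$, and $k\log\Gamma=o(\log^2(1/\epsilon))$. So $N=\lfloor W/(6k\log\Gamma)\rfloor$ meets the entropy budget and satisfies $N\ge W/\log^2(1/\epsilon)$.

If $\hat x$ is $\epsilon$-optimal, then Part 2 of Lemma F.1 gives
$$\bar g(\hat x)\ge\bar g(\omega)-\epsilon/c_0\ge\Lambda/2.$$
Part 3 and Jensen's inequality then give $\frac1N\sum_jo_j(\hat x)\ge\kappa$. An algorithm that succeeds with probability at least $1/2$ therefore has expected average overlap at least $\kappa/2$.

Apply Lemma F.2 with $n_0=\kappa^2/(8e\varsigma^2\mu_0)$. This gives
$$\frac\kappa2\le\frac{n}{Nn_0}+\frac\kappa8+\frac\kappa4.$$
Consequently,
$$n\ge\frac{\kappa^3N}{64e\,\varsigma^2\mu_0}=\Omega\Big(\frac{W\epsilon^{-\alpha}}{\log^2(1/\epsilon)}\Big).\qquad∎$$
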